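# When Persistent Excitation Suffices for Nonparametric Identification of a Wiener System with Gaussian Internal Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask which inputs allow one to identify a Wiener system whose inner signal is disturbed by white Gaussian noise of unknown positive variance. The linear subsystem is asymptotically stable and has unknown finite order. The characteristic is an unknown Borel function, not necessarily continuous or invertible. We assume that it takes at least three values, is not even about any point, and avoids on some half-line a set of values which it takes with positive probability. We show that the condition known from linear theory, persistent excitation of every order, is then sufficient, provided that the input has bounded power and the output of the linear subsystem has a continuous amplitude distribution. The input may be deterministic, nonstationary, or generated by feedback. A single algorithm recovers the impulse response and the whole characteristic almost surely, up to the unavoidable scale factor. The statement fails for every two-valued, even, or periodic characteristic. For monotone quantizers with at least three levels and bounded stationary ergodic open-loop inputs, we obtain a necessary and sufficient condition for identifiability. The main tool is a rigidity theorem proved by factorization of entire functions.**

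*Keywords*— **System identification, nonparametric identification, Wiener system, persistent excitation, entire functions.**

## I. Introduction

A WIENER system is a linear dynamic subsystem observed through a memoryless nonlinear one. For the linear subsystem alone, the question of which inputs permit identification has a classical answer. The input should be persistently exciting, i.e., its consecutive values should obey no linear relation, see Ljung [12]. It need not be random, and its distribution does not matter.

Nonparametric results for Wiener systems demand much more. Greblicki [7], [8] assumes a white Gaussian input and white Gaussian noise acting before the nonlinearity. In [8], the characteristic is any Borel function. Its invertible part is recovered by inverse regression. A multiple of the impulse response, which may be the zero multiple, is recovered by correlation, see also Brillinger [3] and the monograph [10]. Gaussianity of the input is singled out in [8] as the one essential limitation of the method.

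Non-Gaussian inputs are admitted in [1], [9], [13], and [14], but they remain white random processes, and smoothness or other prior knowledge of the characteristic is required. Song and Chen [17] account for Gaussian internal noise by means of the Weierstrass transform, which we also use, and prove consistency of their estimate of the characteristic when it is a polynomial. More general inputs have been studied for characteristics which are known or finitely parametrized, see Wigren [19] and Hagenblad, Ljung, and Wills [11].

There is a good reason for this gap. Persistent excitation does not exclude *nonlinear* relations between input values, and an unknown characteristic can absorb them. For example, the stationary sequence $U_{n+1}=|2U_n-1|$, uniform on $[0,1]$, is uncorrelated and hence persistently exciting. Yet $m(U_{n-1})=m(|2U_{n-2}-1|)$. In a noise-free system driven by this input, even the delay cannot be found.

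In this paper we show that Gaussian internal noise removes the obstacle for a wide class of characteristics. The class is defined by three conditions given in Section II. It contains every characteristic whose invertible part has positive probability, every monotone one with at least three values, and every nonconstant polynomial which is not even about any point. For this class, Theorem 5.1 gives strongly consistent identification of both subsystems under any persistently exciting input of bounded power which supplies the nonlinearity with sufficiently many amplitudes. Section VI shows that none of the three conditions can be omitted. Given the first, the other two are necessary and sufficient for identifiability under all such stationary inputs.

The core of the paper is Theorem 4.1. As the input of the noisy nonlinear subsystem varies, the distribution of its output traces a curve. For our class, infinitely many points of a bounded arc determine the parametrization of this curve up to an affine map. We know of no earlier result of this kind, nor of any consistency theorem for an unknown noninvertible characteristic under comparable assumptions on the input.

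## II. Identification Problem

As in [8], the system is described by

$$X_{n+1}=AX_n+bU_n,\qquad W_n=c^TX_n,\qquad Y_n=m(W_n+Z_n),\tag{2.1}$$

$n=0,1,\dots$. Only $U_n$ and $Y_n$ are measured. The eigenvalues of $A$ lie inside the unit circle. The quantities $A,b,c,X_0$, their dimension, and the Borel function $m$ are unknown. The impulse response $k=(k_1,k_2,\dots)$, $k_l=c^TA^{l-1}b$, is not identically zero.

The noise $Z_n$ is normal with zero mean and unknown variance $\sigma^2>0$. It is independent of the $\sigma$-field $\mathcal F_{n-1}$ generated by $X_0$ and all $U_t,Z_t$ with $t<n$. Thus $U_n$ may depend in any way on $Y_0,\dots,Y_n$.

The cascade can be identified only up to a scale factor. We fix the scale by replacing $k$ with $k/\sigma$ and $m$ with $m(\sigma\,\cdot)$, so that $\sigma=1$. A sign remains free, since $(k,m)$ and $(-k,m(-\,\cdot))$ cannot be distinguished.

Throughout, $Z$ is a standard normal variable, $\varphi$ is its density, and $P_w$ is the distribution of $m(w+Z)$. We call $w$ a *crossing point* if $P_w=P_u$ for some $u\ne w$. The abbreviation a.e. refers to the Lebesgue measure.

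### A. The nonlinear subsystem

We use the following conditions.

- **(M1)** For some Borel set $B$, the set $m^{-1}(B)$ has positive measure and is bounded from above or from below.
- **(M2)** $m$ is not a.e. equal to a function with at most two values.
- **(M3)** There is no $v_0$ such that $m(v_0+v)=m(v_0-v)$ a.e.

Condition (M1) holds if $m$ is not a.e. constant and has a limit, finite or not, at $+\infty$ or at $-\infty$. It suffices to take for $B$ the complement of a small neighborhood of the limit.

A monotone $m$ taking at least three values, in the sense of (M2), satisfies all three conditions. It has no crossing points, since some preimage is a half-line, whose probability is strictly monotone in $w$.

The same is true if $m$ has an invertible part of positive probability. In that case there is a bounded Borel set $N$ of positive measure whose points share their values with no other point. Each Borel $N'\subset N$ has a Borel image, and $m^{-1}(m(N'))=N'$. This gives (M1)–(M3). Moreover, $P_w=P_u$ forces $\varphi(v-w)=\varphi(v-u)$ a.e. in $N$, i.e., $w=u$.

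### B. The input signal

Our conditions concern a single realization of the input. The first is

- **(U1)** $\sup_n n^{-1}\sum_{t=0}^{n-1}U_t^2<\infty$.

Set $U_t=0$ for $t<0$. Let $\pi_n$ be the empirical distribution of the sequences $(U_{t-1},U_{t-2},\dots)$, $t=1,\dots,n$. By (U1), the $\pi_n$ are tight in the product topology. Each of their weak limit points is the law of a stationary sequence $\xi=(\xi_1,\xi_2,\dots)$ with finite variance, which we call a *limit process*. There may be many of them. For a summable sequence $\kappa$, write $\kappa\cdot\xi=\sum_l\kappa_l\xi_l$. We require the following of every limit process.

- **(U2)** For every $d$, the covariance matrix of $(\xi_1,\dots,\xi_d)$ is nonsingular.
- **(U3)** Either the distribution of $k\cdot\xi$ is continuous, or else $\xi$ is bounded and this distribution is not concentrated on a finite set and has no atom at a crossing point.

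For a bounded input, (U2) says that the smallest eigenvalue of each sample covariance matrix has a positive lower limit. This is persistent excitation of every order, with the mean removed. Condition (U3) concerns the amplitudes of $W_n$.

For a stationary ergodic input with finite variance, the only limit process is almost surely the input itself in reversed time. In particular, the white Gaussian input of [8] satisfies (U1)–(U3). Further examples are given in Section VII.

## III. Identification Algorithm

Let $\psi(y)=1/(1+e^{-y})$. For a trial impulse response $\kappa$ and a trial Borel characteristic $\mu$, define

$$W_t(\kappa)=\sum_{l=1}^t\kappa_lU_{t-l},\qquad R_j(w;\mu)=\int\psi^j(\mu(v))\varphi(v-w)\,dv,$$

where $\psi^j$ is the $j$th power of $\psi$. Each $R_j(\cdot\,;\mu)$ belongs to the class $\mathcal L$ of functions from $\mathbb R$ to $[0,1]$ with Lipschitz constant at most 1. Let

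$$J(\kappa)=\sum_{l\ge1}|\kappa_l|\exp\Big(\frac{l}{\log(l+1)}\Big).\tag{3.1}$$

Since $k$ decays geometrically, $J(k)<\infty$. With $\varepsilon_n=1/\log n$, $n\ge3$, put

$$S_n(\kappa,\mu)=\sum_{j\ge1}\frac{2^{-j}}n\sum_{t=1}^n\big[\psi^j(Y_t)-R_j(W_t(\kappa);\mu)\big]^2+\varepsilon_nJ(\kappa).$$

Our estimate $(\hat k,\hat m)$ is any pair such that

$$S_n(\hat k,\hat m)\le\inf S_n+\varepsilon_n^2.\tag{3.2}$$

By continuity, it can be chosen measurably from a fixed countable family of finite impulse responses and step functions. The algorithm uses no information about the order, the characteristic, or the origin of the input.

The penalty serves two purposes. First, its weights grow slowly enough to admit every stable subsystem, but fast enough to make transfer functions quasi-analytic. This is why (U2) will suffice. Second, a rapidly oscillating $\mu$ can imitate additional noise, so large multiples of $k$ also fit the data. The penalty selects the smallest multiple which fits.

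## IV. Output Distributions of the Nonlinear Subsystem

Limits of trial characteristics may be random mappings. We therefore compare $m$ with an arbitrary Markov kernel $Q(v,dy)$ on the real line, and write

$$Q_u(B)=\int Q(v,B)\varphi(v-u)\,dv.$$

We call $Q$ *nonrandom* if $Q(v,\cdot)$ is a unit mass for a.e. $v$.

For a bounded Borel $f$, the Weierstrass transform $\mathcal Wf(z)=\int f(v)\varphi(z-v)\,dv$ is an entire function, and

$$|\mathcal Wf(x+i\eta)|\le\|f\|_\infty e^{\eta^2/2},\tag{4.1}$$

$$e^{-\eta^2/2}\,\mathcal Wf(i\eta)=\int f(v)\varphi(v)e^{i\eta v}\,dv.\tag{4.2}$$

By (4.2), $\mathcal Wf$ determines $f$ a.e. The next lemma says that (4.1) cannot be much improved when $f$ has finitely many values.

*Lemma 4.1:* Let $f$ take finitely many complex values and not be a.e. constant. Then

$$\int e^{-\eta^2/2}|\mathcal Wf(i\eta)|\,d\eta=\infty.$$

For real $f$, the integral diverges on each half-line.

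*Proof:* Otherwise $f\varphi$ has an integrable Fourier transform, so $f$ is a.e. equal to a continuous function. That function has finitely many values and is therefore constant. For real $f$, the integrand is even. ∎

We need two classical results. Let $M(r,g)=\max_{|z|=r}|g(z)|$. By Pólya's inequality [15], for nonconstant entire $h$ and $p$ there is $c_0>0$ such that

$$M(r,h\circ p)\ge M\big(c_0M(r/2,p),h\big)\quad\text{for all large }r.\tag{4.3}$$

By Wiman's theorem [2, Ch. 3], a nonconstant entire $h$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|h(z)|=\infty$.

*Theorem 4.1:* Let $m$ satisfy (M1)–(M3), and let $Q$ be a Markov kernel. Suppose that $P_{w_\nu}=Q_{u_\nu}$, $\nu=1,2,\dots$, where the real sequences $w_\nu,u_\nu$ are bounded and the $w_\nu$ are distinct. Then there are real $\alpha,\beta$ with $0<|\alpha|\le1$ such that $w_\nu=\alpha u_\nu+\beta$ for infinitely many $\nu$, and

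$$Q_u=P_{\alpha u+\beta}\quad\text{for all }u.\tag{4.4}$$

Moreover, $|\alpha|=1$ if and only if $Q$ is nonrandom. In that case $Q(v,\cdot)$ is the unit mass at $m(\alpha v+\beta)$ for a.e. $v$.

*Proof:* We first choose two test functions. Let $g_1$ be the indicator of the set $B$ in (M1), and let $f_1=g_1\circ m$. By (M2), there is a Borel set $B'$ such that $1$, $f_1$, and $I_{B'}\circ m$ are linearly independent modulo null sets.

The function $f_1$ is even about at most one point, since otherwise it would be periodic. If there is such a point, use (M3) to choose a Borel set $B''$ for which $I_{B''}\circ m$ is not even about it. If there is none, let $B''$ be empty. Put $g_2=I_{B'}+2I_{B''}$ and $f_2=g_2\circ m$. The value of $g_2$ determines both indicators. Hence

(a) $1,f_1,f_2$ are linearly independent;

(b) $f_1$ and $f_2$ are not both even about the same point.

For $j=1,2$, let $\tilde f_j(v)=\int g_j(y)Q(v,dy)$, $F_j=\mathcal Wf_j$, and $\tilde F_j=\mathcal W\tilde f_j$. The maps $F=(F_1,F_2)$ and $\tilde F=(\tilde F_1,\tilde F_2)$ satisfy $F(w_\nu)=\tilde F(u_\nu)$. Since $F_1$ is not constant, it takes infinitely many values at the $w_\nu$. So $\tilde F_1$ is not constant either.

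Pass to a subsequence along which $(w_\nu,u_\nu)$ converges. By Lemma B.1 in Appendix B, there are entire functions $p,q$ and an entire map $H=(H_1,H_2)$ such that

$$F=H\circ p,\qquad\tilde F=H\circ q,\qquad p(w_\nu)=q(u_\nu)\ \text{ for large }\nu.\tag{4.5}$$

None of $H_1,H_2,p,q$ is constant. We shall show that $p$ and $q$ are affine.

*Step 1: $H_1$ and $H_2$ are not both polynomials.* Suppose they are, and let $H_j$ have the larger degree $d$. Some nontrivial combination $a_1H_1+a_2H_2$ has degree less than $d$. Its modulus is therefore at most $C(1+|H_j|)^{1-1/d}$. By (4.1),

$$|a_1F_1(i\eta)+a_2F_2(i\eta)|\le C'e^{(1-1/d)\eta^2/2}.$$

By Lemma 4.1, $a_1f_1+a_2f_2$ is a.e. constant, which contradicts (a).

*Step 2: $p$ is a polynomial.* Suppose not. From (4.1) and (4.3),

$$\log M\big(c_0M(r/2,p),H_j\big)=O(r^2),\qquad j=1,2.$$

The maximum modulus of a transcendental entire function grows faster than every power. Applied to $p$, this shows that $H_1$ has order zero. Applied to the transcendental $H_j$ given by Step 1, it shows that $\log M(r,p)=o(r^2)$.

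By Wiman's theorem, $|H_1|>1$ on some circle $|s|=\rho$ with $\rho>|p(0)|$. Since $|F_1|\le1$ on the real line, the connected set $p(\mathbb R)$ lies inside this circle. Let $T$ be the monic polynomial whose zeros, with multiplicities, are those of $H_1$ inside the circle. Then $|T|\le C|H_1|$ on the closed disc. Thus $g=T\circ p$ is not identically zero and satisfies

$$\log M(r,g)=o(r^2),\qquad |g(x)|\le CF_1(x)\ \text{ for real }x.$$

By (M1), $F_1(x)\le e^{-x^2/4}$ for all large $x$ or for all large $-x$. This contradicts Lemma B.2.

*Step 3: $p$ has degree one.* Suppose its degree is $d\ge2$. Near infinity, $p=\chi^d$, where $\chi(z)=az+O(1)$ is univalent. Hence

$$\tau(z)=\chi^{-1}\big(e^{2\pi i/d}\chi(z)\big)=e^{2\pi i/d}z+O(1)$$

satisfies $p\circ\tau=p$, and so $F\circ\tau=F$. By (4.1), for large $|\eta|$,

$$|F_1(i\eta)|\le\exp\big\{\tfrac12[\eta\cos(2\pi/d)+O(1)]^2\big\}.$$

For $d\ge3$, this contradicts Lemma 4.1.

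For $d=2$, we have exactly $\tau(z)=2v_0-z$ with some complex $v_0$. Then

$$e^{-\eta^2/2}|F_1(i\eta)|\le Ce^{-2\eta\operatorname{Im}v_0}.$$

By the last assertion of Lemma 4.1, $v_0$ is real. Since $\mathcal W$ is injective, both $f_1$ and $f_2$ are even about $v_0$. This contradicts (b).

Replacing $q$ with $p^{-1}\circ q$, we can now write (4.5) as $\tilde F=F\circ q$ and $w_\nu=q(u_\nu)$.

*Step 4: $q$ has degree one.* Otherwise, by Cauchy's inequalities, $M(r/2,q)\ge c_1r^2$ for large $r$, with $c_1>0$. Then (4.3) and (4.1) give

$$M(c_0c_1r^2,F_1)\le M(r,\tilde F_1)\le e^{r^2/2}.$$

So $F_1$ is of exponential type, contrary to Lemma 4.1.

Thus $q(z)=\alpha z+\beta$ with $\alpha\neq0$. Both coefficients are real because $w_\nu=q(u_\nu)$. Moreover,

$$|F_1(i\eta)|=|\tilde F_1((i\eta-\beta)/\alpha)|\le e^{\eta^2/(2\alpha^2)},$$

so Lemma 4.1 gives $|\alpha|\le1$. For every Borel set $E$, the functions $Q_u(E)$ and $P_{\alpha u+\beta}(E)$ are entire in $u$ and agree on a bounded infinite set. This proves (4.4).

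If $Q$ is nonrandom, then $\tilde f_1$ is a nonconstant indicator and $|\tilde F_1(i\eta)|\le e^{\alpha^2\eta^2/2}$. Lemma 4.1 then gives $|\alpha|=1$. Conversely, if $|\alpha|=1$, then (4.4) says that $Q(v,E)$ and $I_E(m(\alpha v+\beta))$ have the same Weierstrass transform. They are therefore equal a.e. Letting $E$ run through the half-lines with rational ends completes the proof. ∎

*Corollary 4.1:* Under (M1)–(M3), there are at most countably many crossing points.

*Proof:* Otherwise there are bounded sequences with distinct $w_\nu$, with $u_\nu\ne w_\nu$, and with $P_{w_\nu}=P_{u_\nu}$. Apply Theorem 4.1 to the kernel defined by $m$ itself. We get $m(v)=m(\alpha v+\beta)$ a.e., with $|\alpha|=1$. Condition (M3) excludes $\alpha=-1$, and (M1) then excludes $\beta\ne0$. Hence $w_\nu=u_\nu$ for some $\nu$, a contradiction. ∎

## V. Convergence of the Identification Algorithm

Theorem 4.1 turns an equality of output distributions into a linear relation, which persistent excitation can exclude.

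*Lemma 5.1:* Let $m$ satisfy (M1)–(M3). Let $\xi$ be a stationary sequence with finite variance satisfying (U2) and (U3). Suppose that $J(\kappa)<\infty$ and that $P_{k\cdot\xi}=Q_{\kappa\cdot\xi}$ almost surely, for a Markov kernel $Q$. Then $k=\alpha\kappa$ for some $0<|\alpha|\le1$. Moreover, $|\alpha|=1$ if and only if $Q$ is nonrandom, and then $Q(v,\cdot)$ is the unit mass at $m(\alpha v)$ for a.e. $v$.

*Proof:* By (U3), for large $C$, the variable $k\cdot\xi$ restricted to the event $\{|k\cdot\xi|\le C,\ |\kappa\cdot\xi|\le C\}$ is not concentrated on a finite set. So Theorem 4.1 applies, and $P_{k\cdot\xi}=P_{\alpha\kappa\cdot\xi+\beta}$ almost surely.

By (U3) and Corollary 4.1, $k\cdot\xi$ is almost surely not a crossing point. Hence $\delta\cdot\xi=\beta$ almost surely, where $\delta=k-\alpha\kappa$. If $\Lambda$ is the spectral measure of the centered sequence $\xi$, then

$$0=\operatorname{var}(\delta\cdot\xi)=\int\Big|\sum_l\delta_le^{il\theta}\Big|^2\Lambda(d\theta).$$

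The support of $\Lambda$ is infinite, since a nonzero polynomial vanishing on it would contradict (U2). As $J(\delta)<\infty$, Lemma B.3 gives $\delta=0$, and hence $\beta=0$. The remaining assertions follow from Theorem 4.1. ∎

We can now prove the main result.

*Theorem 5.1:* Let $m$ satisfy (M1)–(M3). For almost every realization on which the input satisfies (U1)–(U3), there are signs $s_n=\pm1$ such that, as $n\to\infty$,

$$\sum_{l\ge1}|s_n\hat k_l-k_l|\to0,$$

and $\hat m(s_n\,\cdot)\to m$ in measure on every bounded interval.

*Proof:* Let $\zeta_{t,j}=\psi^j(Y_t)-R_j(W_t;m)$, and define

$$D_n(\kappa,\mu)=\sum_{j\ge1}\frac{2^{-j}}n\sum_{t=1}^n\big[R_j(W_t;m)-R_j(W_t(\kappa);\mu)\big]^2,$$

$$\Gamma_n=\sum_{j\ge1}2^{-j}\sup_{J(\kappa)\le2/\varepsilon_n,\ h\in\mathcal L}\Big|\frac1n\sum_{t=1}^n\zeta_{t,j}h(W_t(\kappa))\Big|.\tag{5.1}$$

Since $S_n(0,\mu)\le1$, we have $J(\hat k)\le2/\varepsilon_n$. For large $n$, the same bound holds for $J(k)$. Comparing $(\hat k,\hat m)$ with $(k,m)$ in (3.2) and expanding the squares, we get

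$$D_n(\hat k,\hat m)+\varepsilon_nJ(\hat k)\le D_n(k,m)+\varepsilon_nJ(k)+4\Gamma_n+\varepsilon_n^2.$$

Here $D_n(k,m)=O(1/n)$, because $W_t-W_t(k)=c^TA^tX_0$. By Lemma A.1 in Appendix A, $\Gamma_n=O(\varepsilon_n^2)$ on almost every realization under consideration. Fix such a realization. Then

$$D_n(\hat k,\hat m)\to0,\qquad\limsup_nJ(\hat k)\le J(k).\tag{5.2}$$

Every subsequence has a further subsequence along which the following hold.

1. $\hat k\to\kappa$ in $\ell^1$, with $J(\kappa)\le J(k)$. This follows from (5.2), since the weights in (3.1) tend to infinity.
2. $\pi_n$ converges weakly to the law of a limit process $\xi$.
3. The law of $(Z,\psi(\hat m(Z)))$, with $\hat m$ held fixed, converges weakly on $\mathbb R\times[0,1]$. The limit has the form $\varphi(v)\,dv\,Q(v,dy)$ for a kernel $Q$.

From 3), for every $j$,

$$\int h(v)\psi^j(\hat m(v))\varphi(v)\,dv\to\iint h(v)y^jQ(v,dy)\varphi(v)\,dv.\tag{5.3}$$

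This holds for bounded continuous $h$ and hence, by approximation, whenever $h\varphi$ is integrable. In particular, $R_j(u;\hat m)\to\int y^jQ_u(dy)$. The convergence is locally uniform in $u$, since all these functions belong to $\mathcal L$.

Put $K=\sup_nn^{-1}\sum_{t<n}|U_t|$, which is finite by (U1). For any summable $\delta$,

$$\frac1n\sum_{t=1}^n|W_t(\delta)|\le K\|\delta\|_1,\qquad E|\delta\cdot\xi|\le K\|\delta\|_1.\tag{5.4}$$

It follows that the empirical distribution of the pairs $(W_t,W_t(\hat k))$, $t\le n$, converges weakly to the law of $(k\cdot\xi,\kappa\cdot\xi)$. Indeed, 2) gives this for finite truncations of $k$ and $\kappa$, while (5.4) controls both the truncation and the difference $\hat k-\kappa$.

Passing to the limit in the first relation in (5.2), we obtain

$$R_j(k\cdot\xi;m)=\int y^jQ_{\kappa\cdot\xi}(dy)\quad\text{for all }j,\text{ almost surely.}$$

Moments determine a distribution on $[0,1]$. So the hypothesis of Lemma 5.1 holds for the characteristic $\psi\circ m$, which satisfies (M1)–(M3) and has the same crossing points as $m$. Thus $k=\alpha\kappa$ with $|\alpha|\le1$. Since $J(\kappa)\le J(k)$ and $k\ne0$, we must have $|\alpha|=1$.

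Consequently, $Q(v,\cdot)$ is the unit mass at $\psi(m(\alpha v))$. Applying (5.3) with $j=1$ and $j=2$, we find

$$\int\big[\psi(\hat m(v))-\psi(m(\alpha v))\big]^2\varphi(v)\,dv\to0.$$

We have shown that every subsequence has a further one along which

$$\min_{s=\pm1}\Big\{\|s\hat k-k\|_1+\int[\psi(\hat m(sv))-\psi(m(v))]^2\varphi(v)\,dv\Big\}$$

tends to zero. Hence this quantity tends to zero along the whole sequence, and the theorem follows. ∎

The characteristic is thus recovered on the entire line, even when the input is bounded.

## VI. Necessity of the Conditions

In this section, the input is a stationary ergodic process with finite variance, independent of the noise, and all systems are in steady state. We call $(k,m)$ *identifiable* if every system of the form (2.1), with unit noise variance and any Borel characteristic, which produces the same joint law of input and output equals $(k,m)$ or $(-k,m(-\,\cdot))$. Characteristics are compared a.e.

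Given the input, the outputs are independent with laws $P_{W_n}$. So two systems produce the same joint law exactly when $P_{W_0}=\tilde P_{\tilde W_0}$ almost surely, where the tilde marks the second system.

*Theorem 6.1:* Under (M1)–(M3), (U2), and (U3), the system is identifiable.

*Proof:* Apply Lemma 5.1 to the nonrandom kernel defined by $\tilde m$. ∎

*Theorem 6.2:* Let $m$ be a.e. equal to a function which is even about some point, or periodic, or which takes exactly two values, each on a set of positive measure. Let $W_n=U_{n-1}$. Then there is a bounded stationary ergodic input, satisfying (U2) and having a continuous marginal distribution, under which the system cannot be distinguished from one with $\tilde W_n=\gamma U_{n-2}$, for some $\gamma>0$.

*Proof:* In each case we give a compact interval $I$, two contractions $h_+,h_-:I\to I$, a number $\gamma$, and a characteristic $\tilde m$ such that

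$$\tilde P_{\gamma h_\pm(x)}=P_x,\qquad x\in I.\tag{6.1}$$

Let $\omega_n$ be independent fair signs, and let $U_n$ be the limit of $h_{\omega_n}\circ\dots\circ h_{\omega_{n+r}}(x)$ as $r\to\infty$. The limit does not depend on $x$. This input is bounded, stationary, and ergodic, and $U_n=h_{\omega_n}(U_{n+1})$. By (6.1), $\tilde P_{\gamma U_{n-2}}=P_{U_{n-1}}$, as required.

If $m$ is even about $v_0$, take $I=[v_0,v_0+1]$ and

$$h_\pm(x)=v_0+\tfrac12\big(1\pm(x-v_0)\big),\qquad\gamma=2,\qquad\tilde m(v)=m(v-v_0-1).$$

If $m$ has period $L$, take $I=[0,L]$, $h_-(x)=x/2$, $h_+(x)=(x+L)/2$, $\gamma=2$, and $\tilde m=m$. In both cases (6.1) holds and $U_n$ is uniform on $I$.

Finally, let $m$ take the values $y_0$ and $y_1$. The function $F(w)=P_w\{y_1\}$ is analytic and nonconstant, with values in $(0,1)$. Choose an interval $I$, with midpoint $x_0$, on which $F$ is strictly monotone. Let $G(u)=P\{|u+Z|\le\rho\}$, with $\rho$ so large that $G(0)>\max_IF$. The function $G$ is even, vanishes at infinity, and has a negative derivative on $(0,\infty)$. Hence there is a smooth injective $\vartheta:I\to(0,\infty)$ with $G\circ\vartheta=F$.

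For large $\gamma$, the maps $h_\pm=x_0\pm\vartheta/\gamma$ are injective contractions of $I$ with disjoint images. Let $\tilde m(v)=y_1$ for $|v-\gamma x_0|\le\rho$, and $\tilde m(v)=y_0$ elsewhere. Then (6.1) holds. The value of $U_n$ determines $\omega_n,\omega_{n+1},\dots$, so its distribution is continuous.

In all three cases, given $U_{n+1},U_{n+2},\dots$, the variable $U_n$ almost surely has two distinct, equally likely values. No nontrivial finite linear combination of the inputs is therefore constant, which is (U2). ∎

Hence, among characteristics satisfying (M1), conditions (M2) and (M3) are necessary and sufficient for (U2) and (U3) to guarantee identifiability. The sawtooth $m(v)=v-\lfloor v\rfloor$ satisfies (M2) and (M3) but is periodic, so (M1) cannot be omitted either.

For quantizers, the conditions on the input are also exact.

*Theorem 6.3:* Let $m$ be a monotone step function with finitely many levels, at least three of which are taken on intervals of positive length. Let the input be bounded. The system is identifiable if and only if (U2) holds and the distribution of $W_0$ is not concentrated on a finite set.

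*Proof:* Sufficiency follows from Theorem 6.1, since there are no crossing points.

If (U2) fails, then $\sum_l\delta_lU_{n-l}=\beta$ almost surely, for a constant $\beta$ and a finitely supported $\delta\ne0$. After rescaling, we may assume $k+\delta\ne-k$. The system $(k+\delta,m(\cdot-\beta))$ produces the same data.

Suppose that $W_0$ takes finitely many values. Let $Q(v,\cdot)$ be the law of $m(v/2+\sqrt3Z/2)$, so that $Q_{2w}=P_w$ for all $w$. By the theorem of Dvoretzky, Wald, and Wolfowitz [5], a kernel with finitely many output values can be replaced by a nonrandom one without changing its output laws under any given finite family of atomless measures. So there is $\tilde m$ with $\tilde P_{2w}=P_w$ at all values $w$ of $W_0$. The system $(2k,\tilde m)$ produces the same joint law. ∎

## VII. Discussion

We first give two inputs covered by Theorem 5.1 for every $k\ne0$.

The first is the deterministic chirp $U_n=\cos(\pi an^2)$ with irrational $a$. By Weyl's equidistribution theorem, its only limit process is $\xi_l=\cos(\Theta-l\Theta'+\pi al^2)$, where $\Theta,\Theta'$ are independent uniform phases. The $\xi_l$ are uncorrelated, which gives (U2). Given $\Theta'$, the variable $k\cdot\xi$ is a sinusoid in $\Theta$ whose amplitude is almost surely nonzero. This gives (U3).

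The second is pure feedback, with no external excitation. Let $U_n=\chi(Y_n)$ with $\chi$ bounded, Borel, and injective, and suppose that $m$ takes each value only on a null set. By the strong law for bounded martingale differences, in every limit process the conditional law of $\xi_1$ given $\xi_2,\xi_3,\dots$ is the image under $\chi$ of $P_w$, where $w=\sum_lk_l\xi_{l+1}$. This law is continuous. Hence $\delta\cdot\xi$ has a continuous distribution for every summable $\delta\ne0$, which gives both (U2) and (U3).

If the order is bounded in advance, less excitation is needed. Suppose that both systems compared in Theorem 6.1 have order at most $d$. The transfer function of $\delta$ in the proof of Lemma 5.1 then vanishes identically or has at most $2d-1$ zeros on the unit circle. So (U2) is needed only for the matrix of size $2d$, just as in linear theory.

If $m$ and all its competitors were known to be monotone, Theorem 4.1 would be elementary, since normal quantiles of the probabilities $P_w((-\infty,y])$ would be affine in $w$. Our algorithm has no such knowledge, and Theorem 6.2 shows that the difference is real. Even the sign characteristic can be confused with a window detector preceded by different dynamics.

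The results have limits. The proof uses Gaussianity of the noise and exact measurement of the output. We give no convergence rate, and the minimization in (3.2) is not convex. We also do not know whether (M1), which is needed mainly in Step 2 of Theorem 4.1, can be replaced by the assumption that $m$ is not periodic.

## VIII. Conclusion

For the system studied in [8], and for characteristics satisfying (M1)–(M3), the input need not be Gaussian, white, stationary, or random. Bounded power, persistent excitation, and a sufficient variety of amplitudes allow both subsystems to be recovered completely, up to scale. The internal noise is what makes this possible. Without it, the same conditions do not determine even the delay.

## Appendix A. The Wiener System

*Lemma A.1:* On almost every realization satisfying (U1), the quantity (5.1) satisfies $\Gamma_n=O(\varepsilon_n^2)$.

*Proof:* Put $\epsilon=\varepsilon_n^2$, $\rho=2/\varepsilon_n$, $L=\rho/\epsilon$, and $d=\lceil\log n\rceil$. For large $n$, $J(\kappa)\le\rho$ implies $\sum_{l>d}|\kappa_l|\le\epsilon/2$. Delete these coordinates and round the others toward zero to multiples of $\epsilon/(2d)$. This gives $\kappa'$ with $\|\kappa-\kappa'\|_1\le\epsilon$ and $\|\kappa'\|_1\le\rho$, from a nonrandom set of at most $(4d\rho/\epsilon+1)^d$ sequences.

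The class $\mathcal L$ has an $\epsilon$-net for the supremum norm on $[-L,L]$ with $\exp(O(L/\epsilon))$ elements. Let $h'$ be an element of the net nearest to $h$. Altogether there are $\exp(O(\log^5n))$ pairs $(\kappa',h')$.

By (5.4), the fraction of times $t\le n$ with $|W_t(\kappa')|>L$ is at most $K\rho/L=K\epsilon$. Therefore

$$\frac1n\sum_{t=1}^n|h(W_t(\kappa))-h'(W_t(\kappa'))|\le(2K+1)\epsilon.$$

For fixed $j,\kappa',h'$, the variables $\zeta_{t,j}h'(W_t(\kappa'))$ are martingale differences with respect to $\mathcal F_t$, bounded by 1. By the Azuma–Hoeffding inequality, their average exceeds $\epsilon$ in modulus with probability at most $2\exp(-n/(2\log^4n))$. The sum of these bounds over all pairs and all $j\le n$ is summable in $n$. By the Borel–Cantelli lemma, eventually $\Gamma_n\le(2K+2)\epsilon+2^{-n}$. ∎

## Appendix B. General Results

The first lemma uses the classical construction of an analytic configuration, see Weyl [18]. For common factors of entire functions under composition, see also Eremenko and Rubel [6].

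*Lemma B.1:* Let $F,\tilde F:\mathbb C\to\mathbb C^2$ be entire and nonconstant. Let $F(w_\nu)=\tilde F(u_\nu)$, where the $w_\nu$ are distinct and $(w_\nu,u_\nu)\to(w_0,u_0)$. Then there are entire $H:\mathbb C\to\mathbb C^2$ and $p,q:\mathbb C\to\mathbb C$ such that $F=H\circ p$, $\tilde F=H\circ q$, and $p(w_\nu)=q(u_\nu)$ for all large $\nu$.

*Proof:* We use three standard facts about plane analytic curves, see [4].

1. The image of a nonconstant holomorphic germ from $\mathbb C$ to $\mathbb C^2$ is an irreducible curve germ.
2. Every irreducible curve germ has an injective holomorphic parametrization by a disc. Every holomorphic germ from $\mathbb C$ into the curve germ factors holomorphically through this parametrization.
3. Two distinct irreducible germs at a point meet only at that point.

Let $\mathcal S$ be the set of all irreducible curve germs at all points of $\mathbb C^2$. For a parametrization $h$ as in 2), assign to each point $s$ of its disc the image germ of $h$ at $s$. By 2), these maps form a holomorphic atlas on $\mathcal S$. By 3), the resulting topology is Hausdorff. The map $H_0$ sending a germ to its base point is holomorphic and is injective in each chart.

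Let $p_0(z)$ and $q_0(z)$ be the image germs of $F$ and $\tilde F$ at $z$. By 1) and 2), $p_0$ and $q_0$ are holomorphic maps into $\mathcal S$, with $F=H_0\circ p_0$ and $\tilde F=H_0\circ q_0$. For large $\nu$, the points $F(w_\nu)=\tilde F(u_\nu)$ differ from their limit $F(w_0)$. So 3) gives $p_0(w_0)=q_0(u_0)$. Both maps therefore take values in one connected component $S$, which is a Riemann surface.

The surface $S$ is not compact, since it carries a nonconstant holomorphic function. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $p_0$. By the uniformization theorem, there is a covering map $\Pi:\mathbb C\to S$. Lift $p_0,q_0$ to entire functions $p,q$ with $p(w_0)=q(u_0)$, and put $H=H_0\circ\Pi$. Since $H$ is injective near $p(w_0)$, we get $p(w_\nu)=q(u_\nu)$ for large $\nu$. ∎

*Lemma B.2:* Let $g$ be entire, with $\log^+M(r,g)=o(r^2)$. If $|g(x)|\le Ce^{-x^2/4}$ on a real half-line, then $g\equiv0$.

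*Proof:* We may assume that the half-line extends to $+\infty$. Consider the disc $|z|<r$ slit along $[r/2,r)$. At points with $|z|\le r/4$, the harmonic measure of the slit is at least some $\omega>0$. By scaling, $\omega$ does not depend on $r$. The two-constants theorem gives, for such $z$ and large $r$,

$$\log|g(z)|\le\omega(\log C-r^2/16)+\log^+M(r,g).$$

The right side tends to $-\infty$ as $r\to\infty$. ∎

*Lemma B.3:* If $J(\delta)<\infty$ and $g(\theta)=\sum_l\delta_le^{il\theta}$ has infinitely many zeros in $[0,2\pi]$, then $\delta=0$.

*Proof:* The function $g$ is infinitely differentiable, and

$$|g^{(r)}(\theta)|\le J(\delta)\sup_{x\ge1}x^re^{-x/\log(x+1)}.$$

Let $r$ be large. For $x\le r^2$, the expression under the supremum is at most $x^re^{-x/(3\log r)}\le(3r\log r)^r$. For $x>r^2$, it is at most 1, because $r\log x\le\sqrt x\log x\le x/\log(x+1)$. Thus $|g^{(r)}|\le J(\delta)(3r\log r)^r$.

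Since $\sum1/(r\log r)$ diverges, the Denjoy–Carleman theorem [16, Ch. 19] shows that a function with these bounds vanishes identically if it vanishes with all its derivatives at one point. This happens at any accumulation point of the zeros of $g$. ∎

## References

[1] E.-W. Bai and J. Reyland, "Towards identification of Wiener systems with the least amount of a priori information: IIR cases", *Automatica*, vol. 45, pp. 956-964, 2009.

[2] R. P. Boas, *Entire Functions*, New York: Academic Press, 1954.

[3] D. R. Brillinger, "The identification of a particular nonlinear time series system", *Biometrika*, vol. 64, pp. 509-515, 1977.

[4] E. M. Chirka, *Complex Analytic Sets*, Dordrecht: Kluwer, 1989.

[5] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games", *Annals of Mathematical Statistics*, vol. 22, pp. 1-21, 1951.

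[6] A. Eremenko and L. A. Rubel, "The arithmetic of entire functions under composition", *Advances in Mathematics*, vol. 124, pp. 334-354, 1996.

[7] W. Greblicki, "Nonparametric identification of Wiener systems", *IEEE Transactions on Information Theory*, vol. 38, pp. 1487-1493, 1992.

[8] W. Greblicki, "Nonparametric approach to Wiener system identification", *IEEE Transactions on Circuits and Systems-I*, vol. 44, pp. 538-545, 1997.

[9] W. Greblicki, "Nonparametric input density-free estimation of the nonlinearity in Wiener systems", *IEEE Transactions on Information Theory*, vol. 56, pp. 3575-3580, 2010.

[10] W. Greblicki and M. Pawlak, *Nonparametric System Identification*, Cambridge: Cambridge University Press, 2008.

[11] A. Hagenblad, L. Ljung, and A. Wills, "Maximum likelihood identification of Wiener models", *Automatica*, vol. 44, pp. 2697-2705, 2008.

[12] L. Ljung, *System Identification: Theory for the User*, 2nd ed., Upper Saddle River: Prentice Hall, 1999.

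[13] G. Mzyk, "A censored sample mean approach to nonparametric identification of nonlinearities in Wiener systems", *IEEE Transactions on Circuits and Systems-II*, vol. 54, pp. 897-901, 2007.

[14] M. Pawlak, Z. Hasiewicz, and P. Wachel, "On nonparametric identification of Wiener systems", *IEEE Transactions on Signal Processing*, vol. 55, pp. 482-492, 2007.

[15] G. Pólya, "On an integral function of an integral function", *Journal of the London Mathematical Society*, vol. 1, pp. 12-15, 1926.

[16] W. Rudin, *Real and Complex Analysis*, 3rd ed., New York: McGraw-Hill, 1987.

[17] Q. Song and H.-F. Chen, "Identification of Wiener systems with internal noise", *Journal of Systems Science and Complexity*, vol. 21, pp. 378-393, 2008.

[18] H. Weyl, *The Concept of a Riemann Surface*, 3rd ed., Reading: Addison-Wesley, 1964.

[19] T. Wigren, "Convergence analysis of recursive identification algorithms based on the nonlinear Wiener model", *IEEE Transactions on Automatic Control*, vol. 39, pp. 2191-2206, 1994.
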